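# L₁ Regularized Logistic Regression in Logarithmically Many Linear Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

The IRLS-LARS algorithm fits an L₁ regularized logistic regression model by solving a sequence of LASSO problems. Its convergence theorem gives no rate, and later bounds for related methods grow polynomially with the scale of the data. In this paper, we replace its quadratic model by a piecewise linear model whose knots are spaced geometrically around the current point. On every dataset with $M$ examples, $\lceil\log_2(2M/\epsilon)\rceil$ linear programs, each with logarithmically many knots per example, then reach objective error $\epsilon$. With $N$ features and any Lipschitz convex loss, this gives a randomized algorithm that uses $\tilde O(MN+\min(M,N)^{2.5})$ arithmetic operations and loss evaluations. Accuracy and scale enter only through logarithms. We also prove convergence of the parameters. For any separable convex program with bounded variables and integer linear constraints, polynomially many exact iterations reach distance $\epsilon$ from a minimizer, and their number does not depend on the objective. As a consequence, the coefficients of L₁ regularized logistic regression on rational data can be computed to any prescribed number of bits in polynomial time.

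## Introduction

L₁ regularized logistic regression is a standard way to classify and select features at the same time. Fitting it is a convex problem with two sources of difficulty: the penalty has corners, and the loss is curved. A natural strategy keeps the corners exactly and repeatedly replaces the loss by something simpler. This raises two questions. How many of the simpler problems must be solved? And how soon do the fitted coefficients, and not only the objective value, become accurate?

Lee et al. (2006) proposed IRLS-LARS, which replaces the loss by its second order Taylor expansion and solves the resulting LASSO problem with LARS (Efron et al. 2004). They showed by a compactness argument that the iterates approach the set of minimizers. They also noted that the method extends to other generalized linear models.

Bach (2010) introduced a form of self-concordance that fits the logistic loss. Karimireddy, Stich, and Jaggi (2018), Carmon et al. (2020), Adil, Bullins, and Sachdeva (2021), and Ene, Nguyen, and Vladu (2025) used such properties to analyze methods based on quadratic models. Their iteration counts are polylogarithmic in $1/\epsilon$, but polynomial in a bound on the margins or on the norm of the solution. That bound can be exponential in the length of the input.

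Interior point methods avoid this dependence. Lee, Song, and Zhang (2019) solved empirical risk minimization in the current matrix multiplication time, measured in the larger dimension. For linear programs and $\ell_1$ regression with an $M\times N$ matrix, van den Brand et al. (2021) obtained time $\tilde O(MN+N^{2.5})$. Liu et al. (2025) pointed out that this result had not been extended to empirical risk minimization. They obtained $\tilde O(MN+N^6\sqrt M)$, which is nearly linear when $M\ge N^{10}$. Both risk minimization results require self-concordant barriers for the losses.

Hochbaum and Shanthikumar (1990) studied accuracy in the parameters. They reduced a separable convex program in $n$ variables to linear programs with on the order of $n\Delta$ pieces per variable, where $\Delta$ is the largest subdeterminant of the constraint matrix. For regression data, $\Delta$ is usually exponentially large. Chubanov (2016) gave a descent method for arbitrary matrices that solves polynomially many linear programs. When the objective takes rational values of polynomial length, such a method can also locate a minimizer. The logistic loss is not of this kind. As we show below, a point far from the minimizer can have a doubly exponentially small objective error.

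In this paper, we propose to interpolate each loss at knots whose distances from the current margin double, and to minimize the resulting model. The algorithm uses only function values and has no line search.

Our theoretical results answer both questions.

- Each iteration halves the optimality gap, up to a discretization error that is exponentially small in the number of knots (Theorem 1). For logistic regression, the number of iterations depends only on $M/\epsilon$.
- With integer constraint data and exact vertex solutions, the iterates reach distance $\epsilon$ from a minimizer in a number of iterations that is linear in $\log\Delta$ and independent of the convex objective (Theorem 2).
- For any Lipschitz convex loss, objective error $\epsilon$ is reached with high probability in $\tilde O(MN+\min(M,N)^{2.5})$ arithmetic operations and loss evaluations (Theorem 3). This is nearly linear in the size of a dense dataset once either dimension exceeds the $1.5$th power of the other.
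- For rational data, the logistic regression coefficients can be computed to any precision in polynomial time on a Turing machine (Theorem 4). This includes the unregularized estimate whenever it exists. We know of no earlier proof, even in that case.

We note that the closest earlier use of our main device is due to Chen, Peng, and Wang (2021). Inside a solver for flow diffusion, they round the breakpoints of certain piecewise quadratic functions to a geometric sequence, and recover high accuracy by iterative refinement (Adil et al. 2019). The halving argument in Theorem 1 applies that idea to arbitrary convex functions. Theorem 2 rests on a second property of geometric knots, which controls distances instead of values.

## L₁ Regularized Logistic Regression

We are given $M$ examples $x^{(i)}\in\mathbb R^N$ with labels $\pm1$. After each example is multiplied by its label, the negative log-likelihood of $\theta\in\mathbb R^N$ is $\sum_i\ell(\theta^\top x^{(i)})$, where $\ell(t)=\log(1+e^{-t})$. The penalized and constrained problems are

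$$\min_\theta\ \sum_{i=1}^M\ell(\theta^\top x^{(i)})+\beta\|\theta\|_1,\tag{1}$$

$$\min_\theta\ \sum_{i=1}^M\ell(\theta^\top x^{(i)})\quad\text{subject to }\|\theta\|_1\le C,\tag{2}$$

with $\beta>0$ and $C>0$ respectively. We treat both as cases of

$$\min_\theta\ \sum_{i=1}^M\ell_i(\theta^\top x^{(i)})+\beta\|\theta\|_1\quad\text{subject to }\|\theta\|_1\le C,\tag{3}$$

where $\beta\ge0$ and each $\ell_i:\mathbb R\to\mathbb R$ is convex. Comparison with $\theta=0$ shows that a minimizer of (1) satisfies $\beta\|\theta\|_1\le M\log2$, so for (1) we take $C=M/\beta$. We write $B=\max_{i,j}|x^{(i)}_j|$ and assume $B>0$.

Problem (3) is in turn a *separable convex program*:

$$\min_{v\in P}\ F(v)=\sum_{i=1}^n\ell_i(v_i),\qquad P=\{v:\ Av=b,\ v_i\in I_i\text{ for all }i\}.\tag{4}$$

Here each $\ell_i$ is convex on $\mathbb R$, each $I_i\subseteq[-R,R]$ is a closed interval of positive length, and $P$ is nonempty. We denote the optimal value by $F^*$.

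To put (3) in this form, let $z=(z^+,z^-,z_0)\in\mathbb R^{2N+1}$ and $\theta(z)=z^+-z^-$. Take $v=(u,z)$ and $R\ge C\max(1,B)$, with the constraints

$$u_i=\theta(z)^\top x^{(i)},\qquad \mathbf 1^\top z=C,\qquad u_i\in[-R,R],\qquad z_j\in[0,R].\tag{5}$$

The objective is $\sum_i\ell_i(u_i)+\beta\,\mathbf 1^\top(z^++z^-)$. Every feasible $v$ gives a feasible $\theta$ whose objective is no larger. Every feasible $\theta$ comes from a feasible $v$ with the same objective. Thus exact and approximate minimizers carry over in both directions.

## Our Learning Algorithm

In this section, we define the algorithm for problem (4). We then prove that it converges, first in objective value and then in the parameters.

### Preliminaries

**The grid.** Fix a spacing $h>0$ such that the endpoints of every $I_i$ lie on the grid $h\mathbb Z$. A *cell* is an interval between adjacent grid points. Let $f_i$ be the function on $I_i$ that agrees with $\ell_i$ at grid points and is affine on every cell. Let $F_h(v)=\sum_if_i(v_i)$. Each $f_i$ is convex. If $\ell_i$ is $L$-Lipschitz on $I_i$, then

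$$\ell_i\le f_i\le\ell_i+Lh/2\quad\text{on }I_i.\tag{6}$$

The grid may have exponentially many points, and the algorithm never lists them.

**Geometric knots.** Given $u\in I_i$, choose a cell $[a,a+h]\subseteq I_i$ that contains $u$. Let $J=\lceil\log_2(2R/h)\rceil$. The set of *knots* $K_i(u)$ consists of

$$a,\qquad a+h,\qquad a-2^jh,\qquad a+h+2^jh\qquad(j=0,\dots,J),\tag{7}$$

where any point outside $I_i$ is moved to the nearest endpoint of $I_i$. There are at most $2J+4$ knots. They lie on the grid and include both endpoints of $I_i$.

Call an interval between adjacent knots a *piece*. By (7), every piece has one of two forms:

- it is a single cell; or
- it lies strictly on one side of $u$, and its far endpoint is at most twice as far from $u$ as its near endpoint.

Let $Q_i$ agree with $f_i$ at the knots and be affine on every piece. Then $Q_i$ is convex and $Q_i\ge f_i$. We call $\sum_iQ_i(v_i)$ the *model*.

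**Minimizing the model.** By convexity, minimizing the model over $P$ is the linear program

$$\min_{v\in P,\ \lambda\ge0}\ \sum_i\sum_{p\in K_i}\lambda_{ip}f_i(p)\quad\text{subject to}\quad\sum_p\lambda_{ip}=1,\quad\sum_p\lambda_{ip}\,p=v_i\ \text{ for all }i.\tag{8}$$

One can also use one bounded variable per piece. The constraint matrix is then $A$ with each column repeated at most $2J+3$ times. Affine terms are modeled exactly and need no knots.

**The regression case and LARS.** For problem (3), the model can be minimized by an unconstrained $\ell_1$ regression. Let the losses be $L$-Lipschitz on $[-R,R]$, with $L>0$. On that interval,

$$Q_i(t)=\text{const}+\sum_{p\in K_i}w_{ip}|t-p|,\qquad w_{ip}\ge0,\qquad\sum_pw_{ip}\le L.$$

To see this, give each interior knot half of the jump in slope there. What remains is affine, so up to a constant it is a nonnegative multiple of $|t+R|$ or of $|t-R|$. The weights sum to the largest absolute slope of $Q_i$.

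Let $\Lambda=MLB+\beta$, and define for all $z\in\mathbb R^{2N+1}$

$$\Psi(z)=\sum_{i,p}w_{ip}\,|\theta(z)^\top x^{(i)}-p|+\beta\|\theta(z)\|_1+\Lambda\Big[\|z\|_1+2|\mathbf 1^\top z-C|-C\Big].\tag{9}$$

The bracket vanishes on the simplex $S=\{z\ge0:\mathbf 1^\top z=C\}$. Given any $z$, form $\bar z\in S$ by setting its negative entries to zero and rescaling. (If nothing remains, take any point of $S$.) Let $\nu$ be the total magnitude of the negative entries. Then

$$\|z-\bar z\|_1\le2\nu+|\mathbf 1^\top z-C|,$$

which is at most the bracket, because $\|z\|_1=\mathbf 1^\top z+2\nu$. The rest of (9) is $\Lambda$-Lipschitz in the $\ell_1$ norm, so $\Psi(\bar z)\le\Psi(z)$. Hence, if $z$ minimizes $\Psi$ to within $\delta$, then $\theta(\bar z)$ is feasible and minimizes the model to within $\delta$.

Up to a constant, $\Psi(z)$ has the form $\|Gz-d\|_1+\Lambda\|z\|_1$. Minimizing it means finding the solution of $[\,G/\Lambda\ \ I\,]\gamma=d$ with least $\ell_1$ norm. This is the endpoint of a LASSO path, which LARS with the LASSO modification computes (Efron et al. 2004; Tibshirani 2013). So each iteration can be one call to LARS, as in IRLS-LARS.

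### Our algorithm

In every iteration, the algorithm centers the knots at the current point and moves to a minimizer of the model.

> **Algorithm 1** Geometric knots
>
> Choose $h$ and a point $v^{(0)}\in P$. For problem (3), start from $\theta=0$.
>
> **for** $k=0,1,2,\dots$
>
> 1. For each $i$, form the knots $K_i(v^{(k)}_i)$ by (7) and evaluate $\ell_i$ at them.
> 2. Let $v^{(k+1)}\in P$ minimize the model $\sum_iQ_i(v_i)$.
>
> **end**

The theorems below specify $h$ and the number of iterations.

### Convergence and optimality guarantees

Our first theorem shows that the objective converges at rate $1/2$, whatever the data.

**Theorem 1.** *Suppose that at most $M$ of the terms in (4) are not affine, and that these are $L$-Lipschitz on their intervals. If every iteration minimizes the model over $P$ to within $\delta\ge0$, then*

$$F(v^{(k)})-F^*\le2^{-k}\big(F(v^{(0)})-F^*\big)+2\delta+MLh/2.$$

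*In particular, for problems (1) and (2) and $0<\epsilon\le M$, objective error $\epsilon$ is reached after $\lceil\log_2(2M/\epsilon)\rceil$ exact iterations, with $O(\log(2+MBC/\epsilon))$ knots per example.*

*Proof.* We first locate the knots that determine the model at a midpoint.

**Fact 1.** *Let $Q_i$ be built on $K_i(u)$, let $t\in I_i$, and let $w=(u+t)/2$. There are points $p,p'$ in the closed segment between $(3u+t)/4$ and $t$, and a number $\alpha\in[0,1]$, such that*

$$w=\alpha p+(1-\alpha)p',\qquad Q_i(w)=\alpha f_i(p)+(1-\alpha)f_i(p').$$

*Proof of Fact 1.* If $w$ lies in a piece that is a single cell, then $Q_i(w)=f_i(w)$, and we take $p=p'=w$.

Otherwise, let $p$ and $p'$ be the near and far endpoints of a piece containing $w$. They lie on the same side of $u$ as $t$, and

$$|p'-u|\le2|p-u|\le2|w-u|=|t-u|,$$

$$|p-u|\ge\tfrac12|p'-u|\ge\tfrac12|w-u|=\tfrac14|t-u|.$$

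So both lie in the stated segment. The function $Q_i$ is affine between them and equals $f_i$ at each. □

Between $u$ and $t$, the convex function $f_i$ lies below its chord. Fact 1 therefore gives

$$Q_i\big((u+t)/2\big)\le\tfrac12f_i(u)+\tfrac12f_i(t).$$

For any $v\in P$, the midpoint $w=(v^{(k)}+v)/2$ is in $P$. Hence

$$F_h(v^{(k+1)})\le\sum_iQ_i(v^{(k+1)}_i)\le\sum_iQ_i(w_i)+\delta\le\tfrac12F_h(v^{(k)})+\tfrac12F_h(v)+\delta.\tag{10}$$

Take $v$ to be a minimizer $v^*$ of $F$ and iterate:

$$F_h(v^{(k)})\le2^{-k}F_h(v^{(0)})+(1-2^{-k})F_h(v^*)+2\delta.$$

By (6), we have $F\le F_h\le F+MLh/2$ on $P$. This proves the first claim.

For logistic regression, $L=1$ and the gap at $\theta=0$ is at most $M\log2$. Divide the features by $B$ and multiply $\theta$ by $B$, so that we may take $R=BC$. Let $h=R2^{-j}$, with $j\ge0$ the least integer for which $h\le\epsilon/M$. For the stated number of iterations, the first and last terms of the bound are each at most $\epsilon/2$. The number of knots is at most $2j+6$. □

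A small objective error does not imply accurate coefficients. Consider problem (2) with $C=1$ and the three examples $(1,1)$, $(H,0)$ and $(0,H)$, where $H$ is a positive integer. The objective is symmetric, strictly convex and decreasing in each coordinate, so its minimizer is $(\frac12,\frac12)$. Yet the point $(\frac34,\frac14)$ has objective error at most

$$\ell(3H/4)+\ell(H/4)\le2e^{-H/4}.$$

An objective tolerance $\epsilon$ excludes this point only if $\log(1/\epsilon)=\Omega(H)$, while the input has $O(\log H)$ bits. So even a running time polynomial in $\log(1/\epsilon)$ gives only an exponential bound for the coefficients.

The next theorem bounds the distance to a minimizer directly. It assumes no curvature, no smoothness and no bound on the function values.

**Theorem 2.** *In problem (4), let $A$, $b$ and the endpoints of the $I_i$ be integral. Let $\Delta\ge1$ bound the absolute values of all subdeterminants of $A$, and let the $\ell_i$ be arbitrary convex functions on $\mathbb R$. Given $0<\epsilon\le1$, let $h$ be the largest power of two not exceeding $\epsilon/(n\Delta)$. Suppose that every iteration of Algorithm 1 returns an optimal vertex of (8). Then after*

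$$O\big(n\,\log(2n)\,\log(2n\Delta R/\epsilon)\big)$$

*iterations, every iterate is within $\epsilon$ of a minimizer of $F$ in the $\ell_\infty$ norm. The implied constant is absolute, and each term uses $O(\log(2n\Delta R/\epsilon))$ knots.*

*Proof.* Call a function on $I_i$ a *proxy* for $\ell_i$ if it is convex, it is affine on every cell, and its slope on each cell is a subgradient of $\ell_i$ at some point of that cell. The interpolant $f_i$ is a proxy, by the mean value theorem for convex functions. Neither this proof, nor Fact 1, nor inequality (10) uses any other property of $f_i$. The theorem therefore also holds when the costs in (8) come from any fixed proxies. We will need this for Theorem 4.

We show that the algorithm minimizes $F_h$ exactly, and then that minimizers of $F_h$ are close to minimizers of $F$.

**Fact 2.** *Let $\tau=1+\lceil\log_2n\rceil$. Then $v^{(k)}$ minimizes $F_h$ over $P$ whenever*

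$$k\ge2+2n\tau\big(1+\log_{4/3}(2R\Delta^2/h)\big).$$

*Proof of Fact 2.* We first show that distinct coordinates of vertices cannot be very close. Let $(v,\lambda)$ be a vertex of (8), for any sets of knots on the grid. Let $U=\{i:v_i\notin h\mathbb Z\}$.

For $i\in U$, the value $v_i$ is interior to $I_i$, and at least two of the $\lambda_{ip}$ are positive. Moving weight between these two changes $v_i$ in either direction. The columns of $A$ indexed by $U$ are therefore linearly independent, since a dependence would give a feasible perturbation of the vertex with both signs.

The vector $b/h$ is integral. By Cramer's rule, $v\in(h/q)\mathbb Z^n$ for some integer $1\le q\le\Delta$.

This applies to $v^{(k)}$ for $k\ge1$. It also applies to a minimizer $\hat v$ of $F_h$, chosen as an optimal vertex of (8) with all grid points as knots. Thus, for $k\ge1$ and every $i$,

$$v^{(k)}_i=\hat v_i\qquad\text{or}\qquad|v^{(k)}_i-\hat v_i|\ge h/\Delta^2.\tag{11}$$

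Next we split the gap into nonnegative terms. By linear programming duality, there is a vector $\pi$ in the row space of $A$ such that $\hat v_i$ minimizes $f_i(t)-\pi_it$ over $I_i$ for each $i$. For $\hat v_i+t\in I_i$, define

$$D_i(t)=f_i(\hat v_i+t)-f_i(\hat v_i)-\pi_it.$$

Each $D_i$ is convex, nonnegative and zero at zero. It is therefore nondecreasing as $t$ moves away from zero in either direction. Since $\pi^\top(v-\hat v)=0$ for $v\in P$,

$$E_k:=F_h(v^{(k)})-F_h(\hat v)=\sum_iD_i(v^{(k)}_i-\hat v_i).$$

By (10), we have $E_{k+1}\le E_k/2$. Fact 1 gives a second bound. Let $e=v^{(k)}-\hat v$ and $w=\hat v+e/2$, and apply Fact 1 with $u=v^{(k)}_i$ and $t=\hat v_i$. Both $p-\hat v_i$ and $p'-\hat v_i$ lie between $0$ and $3e_i/4$, so

$$Q_i(w_i)-f_i(\hat v_i)-\pi_i(w_i-\hat v_i)=\alpha D_i(p-\hat v_i)+(1-\alpha)D_i(p'-\hat v_i)\le D_i(3e_i/4).$$

Summing over $i$ and using $F_h(v^{(k+1)})\le\sum_iQ_i(w_i)$, we get

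$$E_{k+1}\le\sum_iD_i(3e_i/4).\tag{12}$$

Finally, we measure progress by the widths of level sets. For each $i$ and each sign $\sigma\in\{-1,+1\}$, define the radius

$$\rho_{i,\sigma}(k)=\max\{t\ge0:\ \hat v_i+\sigma t\in I_i,\ D_i(\sigma t)\le E_k\}.$$

These $2n$ radii are at most $2R$, and they never increase with $k$.

Suppose that $k\ge1$ and $E_{k+1}>0$. Let $\Gamma=D_j(3e_j/4)$ be the largest term in (12). Then $\Gamma>0$, so $e_j\ne0$. Let $\sigma$ be the sign of $e_j$. From $D_j(e_j)\le E_k$ and (11),

$$\rho_{j,\sigma}(k)\ge|e_j|\ge h/\Delta^2.$$

Also $E_{k+1}\le n\Gamma$, so $\tau-1$ further halvings give $E_{k+\tau}\le\Gamma$. Since $D_j$ is convex, $D_j(0)=0$ and $\Gamma>0$, we have $D_j(\sigma t)>\Gamma$ for every admissible $t>3|e_j|/4$. Hence

$$\rho_{j,\sigma}(k+\tau)\le\tfrac34|e_j|\le\tfrac34\,\rho_{j,\sigma}(k).$$

Apply this at $k=1,\,1+\tau,\,1+2\tau,\dots$. As long as $E_{k+1}>0$, each block of $\tau$ iterations shrinks some radius that was at least $h/\Delta^2$ to at most $3/4$ of its value. This can happen to a given radius at most $1+\log_{4/3}(2R\Delta^2/h)$ times. There are $2n$ radii, so the gap is zero by the stated iteration, and it stays zero. □

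The second fact is a form of the proximity theorem of Hochbaum and Shanthikumar (1990). We include a proof that covers proxies.

**Fact 3.** *Every minimizer $\hat v$ of $F_h$ over $P$ is within $n\Delta h$, in the $\ell_\infty$ norm, of a minimizer of $F$ over $P$.*

*Proof of Fact 3.* Let $v^*$ be a minimizer of $F$ nearest to $\hat v$ in the $\ell_1$ norm. Every vector in the null space of $A$ is a sum of at most $n$ null vectors of minimal support whose nonzero entries agree with it in sign (Rockafellar 1969). By Cramer's rule, each summand can be written $\alpha g$, where $\alpha>0$, $g$ is integral and $\|g\|_\infty\le\Delta$. Decompose $v^*-\hat v$ in this way. It suffices to show that $\alpha\le h$ for every summand.

Suppose that $\alpha>h$ for some summand $\alpha g$. The points $\hat v+sg$ and $v^*-sg$ are in $P$ for $0\le s\le\alpha$, since each of their coordinates lies between $\hat v_i$ and $v^*_i$.

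For $g_i\ne0$, let $s_i$ be the slope of $f_i$ on the cell entered by moving from $\hat v_i$ in the direction of $g_i$. Optimality of $\hat v$ gives $\sum_is_ig_i\ge0$. By the definition of a proxy, $s_i$ is a subgradient of $\ell_i$ at a point within $h$ of $\hat v_i$.

Let $v'=v^*-(\alpha-h)g$. If $g_i\ne0$, then $|g_i|\ge1$, so $v'_i$ is at least $h$ beyond $\hat v_i$ in the direction of $g_i$. Convexity now gives

$$\ell_i(v^*_i)-\ell_i(v'_i)\ge s_i(v^*_i-v'_i)=(\alpha-h)s_ig_i.$$

Summing, we get $F(v')\le F(v^*)$. But $v'$ is strictly nearer to $\hat v$ than $v^*$ is, a contradiction. □

Our choice of $h$ satisfies $\epsilon/2<n\Delta h\le\epsilon$. Facts 2 and 3 therefore prove the theorem. □

## Running Time

LARS can take exponentially many steps on some inputs (Mairal and Yu 2012), and we prove no bound on its steps here. For worst-case running times, we minimize the model with other solvers.

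### Reaching a small objective error

We use Theorems 1.1 and 1.2 of van den Brand et al. (2021). Let $Z$ be an $m\times d$ matrix, and let $W\ge1$ bound all entries of $Z$ and of the vectors $b,c$ below in absolute value. Each of the following tasks can be done with high probability in time $\tilde O((md+d^{2.5})\log(W/\delta))$.

**(a)** If $Z^\top y=b$ has a solution in $[0,1]^m$, find $y\in[0,1]^m$ with $\|Z^\top y-b\|_\infty\le\delta$ such that $c^\top y$ exceeds the minimum over exact solutions in $[0,1]^m$ by at most $\delta$.

**(b)** Find $z\in\mathbb R^d$ that minimizes $\|Zz+c\|_1$ to within $\delta$.

**Theorem 3.** *Let the losses in (3) be convex and $L$-Lipschitz on $[-BC,BC]$. There is a randomized algorithm that, with high probability, returns a feasible $\theta$ with objective error at most $\epsilon$. It uses $\tilde O(M)$ evaluations of individual losses and*

$$\tilde O\big(MN+\min(M,N)^{2.5}\big)$$

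*arithmetic operations. Here $\tilde O$ hides factors polylogarithmic in $M$, $N$ and $2+LBC/\epsilon$. For problems (1) and (2), $L=1$.*

*Proof.* Replace $\theta$ by $\theta/C$, the features by $x^{(i)}/B$, and the losses by $(\ell_i(BCt)-\ell_i(0))/(LBC)$. Replace $\beta$ by $\beta/(LB)$ and $\epsilon$ by $\epsilon/(LBC)$. We now have $B=C=L=R=1$ and $\ell_i(0)=0$.

The sum of the losses is $M$-Lipschitz in the $\ell_1$ norm. So the gap at $\theta=0$ is at most $M$, and $\theta=0$ is optimal if $\beta\ge M$. We may therefore assume $\beta<M$ and $\epsilon<M$.

Let $h$ be the largest power of two not exceeding $\epsilon/(2M)$, and let $\delta=\epsilon/4$. By Theorem 1, $\lceil\log_2(4M/\epsilon)\rceil$ iterations suffice. Each uses $O(MJ)$ loss evaluations, with $J=O(\log(2M/\epsilon))$. It remains to minimize each model to within $\delta$.

If $N\le M$, apply (b) to the function $\Psi$ of (9). Its matrix has $2N+1$ columns, $O(MJ+N)$ rows and entries of size $O(M)$. The cost is $\tilde O(MN+N^{2.5})$, and the rounding described after (9) gives the required feasible point.

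If $N>M$, write (8) in the variables $z$ and $\lambda$, all in $[0,1]$. The objective is

$$\sum_{i,p}\lambda_{ip}\ell_i(p)+\beta\,\mathbf 1^\top(z^++z^-),$$

and the constraints are

$$\mathbf 1^\top z=1,\qquad\sum_p\lambda_{ip}=1,\qquad\sum_p\lambda_{ip}\,p=\theta(z)^\top x^{(i)}\qquad(i=1,\dots,M).$$

There are $2M+1$ equations and $O(N+MJ)$ variables, and all coefficients are at most $M$ in absolute value. Apply (a) with tolerance $\delta'=\delta/(6M)$, at cost $\tilde O(MN+M^{2.5})$.

Rescale $z$ and each vector $(\lambda_{ip})_p$ to sum exactly to one. Each moves by at most $\delta'$ in the $\ell_1$ norm. The objective rises by at most $2M\delta'$, and each equation in the last group now has error at most $3\delta'$. Since $Q_i$ is convex and $1$-Lipschitz,

$$Q_i(\theta(z)^\top x^{(i)})\le\sum_p\lambda_{ip}\ell_i(p)+3\delta'.$$

So $\theta(z)$ is feasible, and its model error is at most $\delta'+2M\delta'+3M\delta'\le\delta$.

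Finally, repeat each call logarithmically many times and keep the feasible output with the least model value. Then all iterations succeed with high probability. □

### Computing the coefficients

Theorem 2 assumes that (8) is solved exactly, although its costs can be as small as $e^{-R}$. For the logistic loss, we show that this can be arranged in polynomial time.

**Theorem 4.** *There is a deterministic algorithm that takes rational training data, a rational $\beta>0$ for problem (1) or $C>0$ for problem (2), and a rational $\epsilon\in(0,1)$. It returns a rational vector within $\epsilon$, in the $\ell_\infty$ norm, of an exact minimizer. Its running time on a Turing machine is polynomial in the length of the input and in $\log(1/\epsilon)$. The same holds for unregularized logistic regression whenever the maximum likelihood is attained.*

*Proof.* In all three problems, comparison with $\theta=0$ and the bound $\ell(t)\ge-t$ show that every margin of a minimizer is at least $-M$.

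We first reduce the unregularized case to (2). Let $V\subseteq\mathbb R^M$ be the subspace of all margin vectors. If the minimum is attained, $V$ contains no nonzero nonnegative vector, since moving along one would lower the loss. Hence $\{u\in V:u_i\ge-M\text{ for all }i\}$ is a polytope. By Cramer's rule, its points have coordinates bounded by $2^{\mathrm{poly}}$, and they are the margins of parameter vectors with such a bound. So (2), with a computable $C=2^{\mathrm{poly}}$, has the same optimal value as the unregularized problem. Its minimizers are then unregularized minimizers.

Now use the form (5), with denominators cleared and an integer $R\ge\max(M,C,BC)$. Restrict each margin to $[-M,R]$. This removes no minimizer and keeps $\theta=0$ feasible. Hadamard's inequality gives a valid $\Delta$ with $\log\Delta$ polynomial in the input length. We run the algorithm of Theorem 2 with accuracy $\epsilon/2$, which gives accuracy $\epsilon$ for $\theta=z^+-z^-$. The numbers of iterations and knots are polynomial. It remains to supply proxies and to solve (8) exactly.

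*Proxies.* The linear terms are their own proxies. On a cell $[a,a+h]$ with $a\ge-M$ and $h\le1$, the logistic loss satisfies

$$\ell(t)\le e^{-a},\qquad\ell''(t)=\frac{e^{-t}}{(1+e^{-t})^2}\ge\mu:=\tfrac14e^{-a-2M-1}.$$

The slope of its chord over the cell therefore lies in $[\ell'(a)+\mu h/2,\ \ell'(a+h)-\mu h/2]$.

Let $\eta=h^2e^{-2M-1}/16$. Relative errors of at most $\eta$ in the grid values change this slope by at most $2\eta e^{-a}/h=\mu h/2$. The perturbed slope stays in $[\ell'(a),\ell'(a+h)]$. So the perturbed slopes are nondecreasing, and each equals $\ell'$ at a point of its cell. Any fixed deterministic routine with relative error $\eta$ thus defines a proxy.

Such a routine can return, in polynomial time, a number $m2^{-q}$ with $m$ and $q$ integers written in binary. For $t$ up to a constant multiple of $\log(1/\eta)$, evaluation to $O(\log(1/\eta))$ binary places suffices. For larger $t$, the loss equals $e^{-t}$ to relative error $\eta/4$. In that range, write $e^{-t}=2^{-r}e^{-(t-r\log2)}$ with an integer $r$ within one of $t/\log2$. The remaining exponential has a bounded argument.

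*Solving (8).* After we multiply by the denominator of $\beta$, every cost has the form $m_j2^{-q_j}$, where $m_j$ and $q_j$ have polynomial length. The costs may be too long to write as fractions. We replace them by short costs that order the vertices in the same way. This is a simple case of the preprocessing idea of Frank and Tardos (1987).

The constraints of (8) have polynomial size. So we can compute a polynomially bounded positive integer $T$ with the following property: the difference of any two vertices has a positive multiple $y$ that is integral and satisfies $\sum_j|m_jy_j|<2^T$.

Sort the exponents $q_j$ in increasing order, and cut the list into blocks at every gap of at least $T$. If the largest exponent in a block is $q$, the contribution of that block to $\sum_jm_jy_j2^{-q_j}$ is an integer multiple of $2^{-q}$. All later blocks together contribute less than $2^T2^{-q-T}=2^{-q}$ in absolute value. The sign of the sum is therefore the sign of the first nonzero block contribution, or zero if there is none.

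Now shrink every gap between blocks to exactly $T$, and shift the smallest exponent to zero. This multiplies each block contribution by a positive number, and the same sign rule applies to the new costs. Hence the optimal vertices are unchanged. The new costs have polynomial length, so an optimal vertex can be found in polynomial time (Schrijver 1986).

Each linear program depends on the previous iterate only through grid points, so the lengths of the numbers do not grow across iterations. Theorem 2, applied with these proxies, completes the proof. □

### Discussion of the bounds

Theorem 3 uses its solvers as black boxes, so any faster method for (a) and (b) carries over with polylogarithmic overhead. Conversely, for $\kappa>0$,

$$|t|\le\frac{\ell(\kappa t)+\ell(-\kappa t)}{\kappa}\le|t|+\frac{2\log2}{\kappa}.$$

Thus $\ell_1$ regression over an L₁ ball reduces to logistic regression with fixed offsets in the margins and twice as many examples. With offsets allowed, the two problems have the same arithmetic complexity up to polylogarithmic factors.

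For generalized linear models, Theorem 3 lowers the threshold for nearly linear time from $M\ge N^{10}$ (Liu et al. 2025) to $M\ge N^{1.5}$. It also covers the case $N\ge M^{1.5}$ of many features, and it needs no barriers. When $M$ and $N$ are comparable, the bound of Lee, Song, and Zhang (2019) is smaller than ours. Both earlier results allow terms that depend on several linear forms, which we do not treat.

Theorem 4 approximates the coefficients but does not decide whether one of them is exactly zero. We have not run experiments, and we make no claim about speed in practice.

## Conclusions

In this paper, we showed that piecewise linear models with geometric knots reduce L₁ regularized logistic regression to logarithmically many linear programs of nearly the same size. For Lipschitz convex losses, this gives a small objective error in nearly linear arithmetic time on dense datasets that are sufficiently tall or wide. With integer constraints and exact steps, the same algorithm locates a minimizer of any bounded separable convex program in a number of iterations that does not depend on the objective. In particular, logistic regression coefficients for rational data can be computed to any precision in polynomial time.

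## References

Adil, D.; Bullins, B.; and Sachdeva, S. 2021. Unifying width-reduced methods for quasi-self-concordant optimization. In *Advances in Neural Information Processing Systems*.

Adil, D.; Kyng, R.; Peng, R.; and Sachdeva, S. 2019. Iterative refinement for $\ell_p$-norm regression. In *Symposium on Discrete Algorithms*.

Bach, F. 2010. Self-concordant analysis for logistic regression. *Electronic Journal of Statistics* 4:384–414.

Carmon, Y.; Jambulapati, A.; Jiang, Q.; Jin, Y.; Lee, Y. T.; Sidford, A.; and Tian, K. 2020. Acceleration with a ball optimization oracle. In *Advances in Neural Information Processing Systems*.

Chen, L.; Peng, R.; and Wang, D. 2021. $\ell_2$-norm flow diffusion in near-linear time. arXiv:2105.14629.

Chubanov, S. 2016. A polynomial-time descent method for separable convex optimization problems with linear constraints. *SIAM Journal on Optimization* 26(1):856–889.

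Efron, B.; Hastie, T.; Johnstone, I.; and Tibshirani, R. 2004. Least angle regression. *Annals of Statistics* 32(2):407–499.

Ene, A.; Nguyen, T. D.; and Vladu, A. 2025. Quasi-self-concordant optimization with Lewis weights. arXiv:2510.22088.

Frank, A., and Tardos, É. 1987. An application of simultaneous Diophantine approximation in combinatorial optimization. *Combinatorica* 7(1):49–65.

Hochbaum, D. S., and Shanthikumar, J. G. 1990. Convex separable optimization is not much harder than linear optimization. *Journal of the ACM* 37(4):843–862.

Karimireddy, S. P.; Stich, S. U.; and Jaggi, M. 2018. Global linear convergence of Newton's method without strong-convexity or Lipschitz gradients. arXiv:1806.00413.

Lee, S.-I.; Lee, H.; Abbeel, P.; and Ng, A. Y. 2006. Efficient L₁ regularized logistic regression. In *National Conference on Artificial Intelligence*.

Lee, Y. T.; Song, Z.; and Zhang, Q. 2019. Solving empirical risk minimization in the current matrix multiplication time. In *Conference on Learning Theory*.

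Liu, Y. P.; Peng, R.; Tang, C.; Weng, A.; and Yang, J. 2025. Adaptive matrix sparsification and applications to empirical risk minimization. arXiv:2512.02003.

Mairal, J., and Yu, B. 2012. Complexity analysis of the Lasso regularization path. In *International Conference on Machine Learning*.

Rockafellar, R. T. 1969. The elementary vectors of a subspace of $\mathbb R^N$. In *Combinatorial Mathematics and Its Applications*. University of North Carolina Press.

Schrijver, A. 1986. *Theory of Linear and Integer Programming*. Wiley.

Tibshirani, R. J. 2013. The lasso problem and uniqueness. *Electronic Journal of Statistics* 7:1456–1490.

van den Brand, J.; Lee, Y. T.; Liu, Y. P.; Saranurak, T.; Sidford, A.; Song, Z.; and Wang, D. 2021. Minimum cost flows, MDPs, and $\ell_1$-regression in nearly linear time for dense instances. In *Symposium on Theory of Computing*. arXiv:2101.05719.
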